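# Mining Near the Support/Confidence Border: A Square-Root Law for Conjunctive Rules under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayardo and Agrawal showed that support/confidence borders contain the best rules for many interestingness metrics. We determine how close to the upper border a polynomial-time miner can get in the worst case, for conjunctive rules over categorical data with $n$ attribute/value pairs. Suppose a rule characterizes a fraction $2^{-n^\kappa}$ of the population of interest, where $0\le\kappa<1$ is fixed. We show how to find a rule of nearly the same confidence whose support is smaller by a factor of at most $2^{O(n^{(1+\kappa)/2}\log n)}$. Our main result is that, under the Exponential Time Hypothesis (ETH), the exponent $(1+\kappa)/2$ cannot be lowered. In particular, even when a rule of 100% confidence characterizes 99% of the population, no polynomial-time miner can always find a rule of 1% confidence that characterizes a fraction $2^{-n^{1/2-\varepsilon}}$ of it. Also under ETH, the same construction gives the optimal exponent for fitting a data-set exactly by a short rule list, and for approximating set cover in terms of the number of sets.

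## 1. Introduction

Rule miners that come with a guarantee of optimality search a space of exponential size. Rule miners that are always fast, such as decision tree and covering algorithms, come with no such guarantee. Bayardo and Agrawal [3] identified what a miner of either kind should aim for. The rules that cannot be improved in both support and confidence form a border, which contains an optimal rule for gain, laplace value, lift and conviction. Together with a second, lower border, it also contains one for gini, entropy gain and chi-squared value.

Their algorithm mined this border quickly on most of their data-sets. They attributed its slowest runs mainly to the low support of the confident rules. This suggests a basic question. If the border contains a confident rule of *high* support, how much of that support can an efficient miner be sure to recover? NP-hardness of exact optimization does not answer it.

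In this paper, we answer the question for conjunctive rules over categorical data. Let $n$ be the number of attribute/value pairs. If a rule characterizes a constant fraction of the population of interest, a polynomial-time algorithm can nearly match its confidence while losing a factor $2^{O(\sqrt n\log n)}$ in support. This algorithm adapts a known technique for learning DNF formulas, and its guarantee looks very weak. We prove that, under ETH, the exponent $1/2$ is nevertheless optimal. We find the optimal exponent for rules of lower support too, as well as the optimal exchange between support and additional running time.

The lower bound rests on a new way of encoding a truth assignment in a table of nearly linear size. A conjunction is read as offering a list of values for each cell of the table. We show that if the formula is far from satisfiable, a small set of cells exposes this, even when the lists hold an inverse-polylogarithmic fraction of all possible values.

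The construction has consequences beyond single rules, again under ETH. A data-set may be described exactly by $\sqrt n$ rules, and yet no efficient algorithm can always describe it exactly by an ordered list of $2^{n^{1/2-\varepsilon}}$ rules. Also, set cover with $k$ sets cannot be approximated within $k^{1/2-\varepsilon}$ in polynomial time. Both exponents are optimal.

All of these are worst-case statements. Our hard data-sets have many more rows than columns. This is unavoidable, since a loss proportional to the number of rows is always achievable.

## 2. Preliminaries

### 2.1 Problem Statement

We use the categorical setting of [3]. A *data-set* $D$ consists of $m\ge2$ records, with repetitions allowed. Each record has exactly one value for each attribute. The set $U$ contains one *condition* for each attribute/value pair, and $n=|U|$. The consequent $C$ tests a separate class column. Records satisfying $C$ are *positive* and form the *population of interest*. The others are *negative*. We write $P$ for the number of positive records.

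A *rule* $A\to C$ has as its antecedent the conjunction of a set $A\subseteq U$. If $y$ positive and $x$ negative records satisfy $A$, then the support, confidence and *coverage* of the rule are

$$\sup(r)=y,\qquad \mathrm{conf}(r)=\frac{y}{x+y},\qquad \mathrm{cov}(r)=\frac yP .$$

Confidence is taken to be 0 if $x+y=0$.

PROBLEM (BORDER MINING WITH LOSS $R$ AT COVERAGE $\sigma$): Find a set $O$ of rules such that, for every rule $r$ with $\mathrm{cov}(r)\ge\sigma$, some $r'\in O$ satisfies

(1) $\sup(r')\ge\sup(r)/R$, and

(2) $\mathrm{conf}(r')\ge\mathrm{conf}(r)/2$.

The constant in (2) is unimportant. Our algorithm achieves any constant below 1, and our lower bound holds for exponentially small ones. Polynomial time means polynomial in $m$ and $n$, and $\log$ has base 2.

### 2.2 Previous Results on the Problem

Optimized rule mining is NP-hard [18]. The closest results on approximation come from learning theory and from covering problems.

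- If a conjunction classifies a fraction $1-\varepsilon$ of the records correctly, it is NP-hard to find one with accuracy $1/2+\varepsilon$ [10]. This remains true if the output may be a halfspace [11] or a function of constantly many halfspaces [12].
- Bshouty [5] learns polynomial-size DNF formulas in time $2^{\tilde O(\sqrt n)}$. Alekhnovich et al. [1] attain this bound with a DNF as output, and prove that any polynomial blow-up in size is hard to achieve. Our algorithm uses the branching argument behind these upper bounds.
- With other kinds of output, the exponent $1/3$ is achievable, both for DNF formulas [17] and for noisy conjunctions [6,7].
- For set cover with $k$ sets, Nelson [19] obtains hardness within a factor $2^{(\log k)^{1-o(1)}}$, which falls short of every power of $k$.

The usual route to polynomial gaps would use proof systems with constantly many queries and polynomially small error. These are the subject of the sliding scale conjecture (see [9]). We avoid them by asking only for consistency of *lists*, an idea due to Barto and Kozik [2] and developed by Guruswami, Ren and Sandeep [14]. Our table is a non-linear relative of a tensor code. The device of singling out one member of a list by its values on a small random sub-grid comes from the list decoding of such codes [13,15]. What we add is a list-consistency lemma with nearly linear size and nearly full lists, and the tight bounds that follow from it.

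### 2.3 The Exponential Time Hypothesis

By the sparsification lemma [16], ETH implies that satisfiability of 3-CNF formulas with $N_0$ clauses cannot be decided in time $2^{o(N_0)}$. Our reductions are deterministic, so our lower bounds also hold for randomized algorithms under randomized ETH.

We use one further result: the nearly linear PCP theorem of Dinur [8], which builds on [4], combined with the standard reduction to bounded occurrence [20].

FACT 2.1: There are constants $\gamma>0$ and $\Delta$, and a polynomial-time map from 3-CNF formulas with $N_0$ clauses to 3-CNF formulas $\psi$ with $N\le N_0(\log N_0)^{O(1)}$ variables, such that:

(1) each variable occurs in at most $\Delta$ clauses of $\psi$;

(2) if the input is satisfiable, so is $\psi$;

(3) otherwise, every assignment violates at least $\gamma N$ clauses of $\psi$.

Under ETH, then, cases (2) and (3) cannot be distinguished in time $2^{N^{1-\Omega(1)}}$. We assume throughout that $\gamma\le1$ and that $N$ is sufficiently large.

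## 3. Mining Near the Border

### 3.1 Definition

For $W\subseteq U$, call two records *$W$-equivalent* if they agree on every attribute mentioned in $W$. Each equivalence class is the set of records satisfying a single conjunction, and so defines a rule. If $A\subseteq W$, the records satisfying $A$ form a union of classes.

The algorithm in Figure 1 searches for a set $W$ that contains the unknown antecedent and splits most of its support into few classes.

```
INPUT:  D, C and an integer u ≥ 1
OUTPUT: a set of rules

For z = 1, ..., n, call Search(∅, U).

Search(I, W):
1. Let H be the set of positive records that satisfy every
   condition of I and fail more than z conditions of W.
2. If H is empty or |I| = u, output the rule of each
   W-equivalence class of D, and return.
3. Let e ∈ W − I be a condition failed by the most records of H.
4. Call Search(I ∪ {e}, W) and Search(I, W − {e}).
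```

Figure 1. Algorithm for mining near the border.

### 3.2 Theoretical Implications

LEMMA 3.1: The algorithm runs in time $(n+1)^u\,\mathrm{poly}(m,n)$. Let $r$ be a rule with coverage $\sigma>0$, let $0<\delta<1$, and put

$$z=\min\Big\{n,\ \Big\lceil \frac nu\ln\frac{2}{\delta\sigma}\Big\rceil\Big\},\qquad B=\min\{m,(n+1)^z\}.$$

Then some output rule $r'$ has $\sup(r')\ge\delta\sup(r)/(2B)$ and $\mathrm{conf}(r')\ge(1-\delta)\,\mathrm{conf}(r)$. If $r$ has confidence 1, so does $r'$.

Proof: A branch of the recursion has at most $n$ steps, of which at most $u$ enlarge $I$. This gives the running time.

Let $r$ have antecedent $A$, satisfied by $y$ positive and $x$ negative records. For the stated $z$, follow the branch along which $I\subseteq A\subseteq W$. The set $H$ never grows along a branch. Each of its records fails more than $z$ conditions of $W-I$, so a step that enlarges $I$ removes at least a fraction $z/n$ of $H$. If $z=n$, then $H$ is empty from the start. At the end of the branch, therefore, either $H$ is empty or

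$$|H|\le e^{-zu/n}P\le\delta y/2 .$$

Call a $W$-equivalence class *near* if its records satisfy $A$ and fail at most $z$ conditions of $W$. Every record satisfying $A$ satisfies $I$, so the near classes contain at least $(1-\delta/2)y$ positive records.

To count the near classes, choose one condition of $W$ for each attribute that $W$ mentions. A near class departs from the chosen values on at most $z$ attributes. It is thus determined by at most $z$ members of $U$, and there are at most $B$ near classes.

Discard the near classes with fewer than $\delta y/(2B)$ positive records. Those that remain contain at least $(1-\delta)y$ positive records and at most $x$ negative ones. One of them therefore has counts $y',x'$ with $x'/y'\le x/((1-\delta)y)$. Its rule has the required properties. □

THEOREM 3.2: There is a deterministic polynomial-time algorithm whose output has the following property. For every rule $r$ with coverage $\sigma>0$ and every $0<\delta<1$, it contains a rule $r'$ with

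$$\mathrm{conf}(r')\ge(1-\delta)\,\mathrm{conf}(r),\qquad \sup(r')\ge\frac\delta2\,(n+1)^{-\lceil g\rceil}\sup(r),$$

where $g=\sqrt{n\ln(2/(\delta\sigma))}$. If $r$ has confidence 1, so does $r'$.

Proof: Take $u=\lceil\log_{n+1}m\rceil$, which makes the running time polynomial. If $u\le g$, then $B\le m\le(n+1)^g$. Otherwise $z\le\lceil g^2/u\rceil\le\lceil g\rceil$. □

## 4. Local Refutability

### 4.1 Definition

Fix a constant integer $d\ge1$, and let $\psi$ be a formula from Fact 2.1. By adding unused variables and reducing $\gamma$ by a constant factor, we may assume $N=h^d$ for an integer $h$. Let $\Sigma=\mathbb Z_Q$, where $8\le Q\le N$, and put

$$s=2\lceil h\log Q\rceil+2,\qquad L=Qs+1 .$$

A product $\Lambda_1\times\dots\times\Lambda_s\subseteq\Sigma^s$ is a *thin box* if at least $s/2$ of its factors have size at most $Q/2$. The following lemma is proved by a standard greedy argument in Appendix B.

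LEMMA 4.1: In time $2^{O(Qs)}$ one can construct a code $E:\Sigma^h\to\Sigma^s$ such that:

(1) the codewords of distinct messages agree in fewer than $s/2$ positions, and

(2) every thin box contains at most $L$ codewords.

We arrange the variables of $\psi$ in a $d$-dimensional array and apply $E$ along one dimension at a time, keeping every intermediate array.

Formally, *layer* $j$, for $0\le j\le d$, has one *cell* for each element of $[s]^j\times[h]^{d-j}$. The cells of layer 0 are the variables of $\psi$. For $1\le j\le d$, a *gate of level $j$* is specified by

$$(a_1,\dots,a_{j-1},\,*\,,b_{j+1},\dots,b_d),\qquad a_i\in[s],\ b_i\in[h].$$

Its *inputs* are the $h$ cells of layer $j-1$ obtained by filling in the star. Its *outputs* are the $s$ cells of layer $j$ obtained in the same way. Every cell of layer $j\ge1$ is an output of exactly one gate.

Let $K$ be the total number of cells. Each layer has at least $N$ cells, and $K\le(d+1)s^d=N(\log N)^{O(1)}$.

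A labeling $f:S\to\Sigma$ of a set of cells is *legal* if:

- for each gate whose cells all lie in $S$, the output labels form the codeword of the input labels;
- each clause whose variables all lie in $S$ is satisfied, where 0 is read as false and any other label as true.

A restriction of a legal labeling is legal. A satisfying assignment of $\psi$ extends, layer by layer, to a legal labeling of all cells.

DEFINITION (REFUTATION): A *list system* $\Lambda$ assigns a set $\Lambda_v\subseteq\Sigma$ to each cell $v$. A labeling $f$ of $S$ *fits with shift* $c\in\Sigma$ if $f(v)+c\in\Lambda_v$ for all $v\in S$. The set $S$ *refutes* $\Lambda$ if no legal labeling of $S$ fits with any shift.

The shifts will give us many disjoint rules from one satisfying assignment.

### 4.2 Theoretical Implications

Define

$$\tau=\lceil\log(QL^2N)\rceil,\qquad G=d\tau^d,\qquad J=\Big\lceil\frac{2\Delta}{\gamma}(2+\tau^d)\ln Q\Big\rceil,$$

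$$\beta=\frac{\gamma N}{16\,\Delta GK},\qquad q=6JGs .$$

Since $d$ is constant, $1/\beta=(\log N)^{O(1)}$ and $q=N^{1/d}(\log N)^{O(1)}$. Call a list system *sparse* if $\sum_v|\Lambda_v|<\beta KQ$. We will show that if $\psi$ is unsatisfiable, every sparse list system is refuted by at most $q$ cells.

The difficulty is that a sparse system can offer exponentially many truth assignments, and different sets $S$ can use different ones. We overcome this by finding a few cells whose labels determine almost all of the assignment.

Let $T_1,\dots,T_d$ be sequences of $\tau$ elements of $[s]$. The *anchor* is the set of cells $T_1\times\dots\times T_d$ in layer $d$. The *gates above* a variable $v=(b_1,\dots,b_d)$ are

$$(a_1,\dots,a_{j-1},\,*\,,b_{j+1},\dots,b_d),\qquad 1\le j\le d,\quad a_i\in T_i .$$

There are at most $G$ of them. The *cone* of $v$ is the set of all their inputs and outputs. It has at most $2Gs$ cells, and it contains both $v$ and the anchor.

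Call $v$ *determined* if the following holds: whenever two legal labelings of its cone fit with the same shift and agree on the anchor, they agree at $v$.

LEMMA 4.2: For every sparse list system, $T_1,\dots,T_d$ can be chosen so that at most $\gamma N/(2\Delta)$ variables are not determined.

Proof: Call a cell *heavy* if its list has more than $Q/2$ elements. Call a gate heavy if more than half of its outputs are heavy. There are fewer than $2\beta K$ heavy cells. The outputs of the gates of one level partition a layer of at least $N$ cells, so at most a fraction $4\beta K/N$ of the gates of each level are heavy.

A message $\mu\in\Sigma^h$ is a *candidate* for a gate and a shift $c$ if $E(\mu)$, placed on the outputs of the gate, fits with shift $c$. If the gate is not heavy, its output lists shifted by $-c$ form a thin box. It then has at most $L$ candidates for each $c$.

Call a gate of level $j$ *separated* if, for each $c$, the codewords of any two distinct candidates differ at some position in $T_j$.

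Choose all entries of $T_1,\dots,T_d$, and a variable $v$, independently and uniformly. Fix a level $j$ and one index into each of $T_1,\dots,T_{j-1}$. The corresponding gate above $v$ is uniformly distributed over the gates of level $j$, and is independent of $T_j$. Given that it is not heavy, Lemma 4.1(1) shows that it fails to be separated with probability at most $QL^22^{-\tau}\le1/N$. Hence some gate above $v$ fails to be separated with probability at most

$$G\Big(\frac{4\beta K}{N}+\frac1N\Big)=\frac{\gamma}{4\Delta}+\frac GN\le\frac{\gamma}{2\Delta}.$$

Fix sequences for which this happens to at most $\gamma N/(2\Delta)$ variables.

It remains to show that $v=(b_1,\dots,b_d)$ is determined when all gates above it are separated. Let $f$ and $f'$ be legal labelings of its cone that fit with shift $c$ and agree on the anchor. We prove, for $j=d,d-1,\dots,0$, that they agree on the cells

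$$T_1\times\dots\times T_j\times\{(b_{j+1},\dots,b_d)\}$$

of layer $j$. For $j=d$ these cells form the anchor.

Suppose the claim holds for some $j\ge1$, and take any gate of level $j$ above $v$. The input labels under $f$ and under $f'$ are both candidates for this gate and $c$. Their codewords agree on $T_j$, so the two candidates are equal. In particular, $f$ and $f'$ agree on the input whose $j$-th coordinate is $b_j$. This proves the claim for $j-1$. The case $j=0$ says that $f(v)=f'(v)$. □

LEMMA 4.3: If $\psi$ is unsatisfiable, then every sparse list system is refuted by a set of at most $q$ cells.

Proof: Fix the sequences from Lemma 4.2. For each shift $c$ and each labeling $\alpha$ of the anchor, define an assignment $\xi_{c,\alpha}$ as follows. If $v$ is determined, and some legal labeling $f$ of its cone extends $\alpha$ and fits with shift $c$, put $\xi_{c,\alpha}(v)=f(v)$. This value does not depend on $f$. In all other cases put $\xi_{c,\alpha}(v)=0$.

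There are at most $Q^{1+\tau^d}$ such assignments, and each violates at least $\gamma N$ clauses. At most $\gamma N/2$ clauses contain an undetermined variable, and there are at most $\Delta N$ clauses in all. For each $(c,\alpha)$, therefore, with probability at least $\gamma/(2\Delta)$ a random clause is violated by $\xi_{c,\alpha}$ and has only determined variables.

Draw $J$ clauses independently. The probability that some pair $(c,\alpha)$ has no such clause among them is at most

$$Q^{1+\tau^d}e^{-J\gamma/(2\Delta)}\le 1/Q .$$

Fix a draw in which every pair has one. Let $S$ be the union of the cones of the variables in the drawn clauses, so that $|S|\le3J\cdot2Gs=q$.

Suppose a legal labeling $f$ of $S$ fits with shift $c$, and let $\alpha$ be its restriction to the anchor. Then $f$ agrees with $\xi_{c,\alpha}$ on every determined variable of a drawn clause. So $f$ violates a drawn clause, which contradicts its legality. □

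### 4.3 Implications for Mining Optimal Conjunctions

We now turn $\psi$ into a data-set. Fix constants

$$0\le\kappa<\lambda<\frac{1+\kappa}2,\qquad 0<\eta<\frac{1+\kappa-2\lambda}{3}.$$

Put $\rho=\lambda+\eta-\kappa$, which lies strictly between 0 and $1/2$. Apply the construction above with $d=\lceil1/\eta\rceil$ and $Q=\lceil N^{\rho/(1-\rho)}\rceil$.

The data-set has one binary attribute for each pair $(v,a)$ of a cell and a label. There are $k=KQ$ attributes and $n=2k$ conditions. A vector $t\in\{0,1\}^k$ defines the list system with lists $\{a:t_{v,a}=1\}$. Put

$$z=\lfloor Qn^\kappa/\log n\rfloor,\qquad w=z+qQ,\qquad \ell=\lceil n^\lambda\rceil .$$

The data-set $D_\psi$ has the following records:

- one positive record for each vector with exactly $z$ zeros, so that $P=\binom kz$;
- $2^\ell P$ negative records for each vector that has at most $w$ zeros and whose list system is refuted by some set of at most $q$ cells.

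With $o(1)$ terms of either sign, the parameters satisfy

$$N=n^{1+\kappa-\lambda-\eta+o(1)},\quad Q=n^{\rho+o(1)},\quad z=n^{\lambda+\eta+o(1)},\quad w\le n^{\lambda+2\eta+o(1)} .$$

In particular, $z\le k/2$ and $\beta z\ge32\ell$. Our choice of $\eta$ gives $w\le N^{1-\Omega(1)}$.

OBSERVATION 4.4: $D_\psi$ can be constructed in time $2^{O(w\log n)}\le2^{N^{1-\Omega(1)}}$.

Indeed, the code takes time $2^{O(Qs)}$, and $Qs\le w$. There are at most $(k+1)^w$ vectors to examine. For each one we try at most $(K+1)^q$ sets of cells, $Q^q$ labelings and $Q$ shifts. Finally, $2^\ell P=2^{O(w\log n)}$.

LEMMA 4.5: If $\psi$ is satisfiable, then some rule has confidence 1 and coverage at least $2^{-4n^\kappa/\log n}$. If moreover $\kappa=0$, then at most $\sqrt n$ such rules together characterize every positive record.

Proof: Let $f$ be a legal labeling of all cells. For $c\in\Sigma$, let $A_c$ require the value 1 on the $K$ attributes $(v,f(v)+c)$. If a vector satisfies $A_c$, then every restriction of $f$ fits its list system with shift $c$. So no negative record satisfies $A_c$. The coverage of $A_c$ is

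$$\prod_{i=0}^{z-1}\Big(1-\frac K{k-i}\Big)\ge\Big(1-\frac2Q\Big)^z\ge2^{-4z/Q}\ge2^{-4n^\kappa/\log n}.$$

The $Q$ antecedents $A_c$ use disjoint sets of attributes. If $\kappa=0$, then $z<Q\le\sqrt n$, so the zeros of any positive record miss one of these sets. □

Call an antecedent *narrow* if it requires the value 1 on fewer than $\beta k$ attributes, requires the value 0 on at most $z$ attributes, and requires both values on none.

LEMMA 4.6: If $\psi$ is unsatisfiable, then:

(1) every narrow antecedent is satisfied by a positive record and by a negative record;

(2) every rule has confidence at most $2^{-\ell}$ or coverage at most $2^{-\ell}$.

Proof: Let $Z_1$ and $Z_0$ be the sets of attributes on which a narrow antecedent requires 1 and 0. Since $|Z_0|\le z\le k-|Z_1|$, some positive record satisfies it.

The list system $\Lambda_v=\{a:(v,a)\in Z_1\}$ is sparse. By Lemma 4.3, it is refuted by a set $S$ of at most $q$ cells. Let $t$ be the vector whose set of zeros is

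$$Z_0\cup\big((S\times\Sigma)-Z_1\big).$$

This vector satisfies the antecedent and has at most $w$ zeros. Its lists on $S$ are exactly those of $\Lambda$, so $S$ refutes its list system as well. Thus $t$ occurs as a negative record, which proves (1).

A narrow antecedent is therefore satisfied by at least $2^\ell P$ negative records, and its rule has confidence at most $2^{-\ell}$. Any other antecedent either has support 0 or requires 1 on at least $\beta k$ attributes. In the latter case its coverage is at most $(1-\beta)^z\le2^{-\ell}$. □

These lemmas give our main result.

THEOREM 4.7: Assume ETH, and fix $0\le\kappa<\lambda<(1+\kappa)/2$ and $\varepsilon>0$. No algorithm with running time

$$\mathrm{poly}(m,n)\cdot2^{\,n^{1+\kappa-\lambda-\varepsilon}}$$

can distinguish the following two cases, even when all attributes are binary:

(a) some rule has confidence 1 and coverage at least $2^{-4n^\kappa/\log n}$;

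(b) every rule has confidence at most $2^{-n^\lambda}$ or coverage at most $2^{-n^\lambda}$.

Proof: Choose $\eta<\varepsilon$ in the construction. By Lemmas 4.5 and 4.6, running such an algorithm on $D_\psi$ decides whether $\psi$ is satisfiable. By Observation 4.4, both the construction time and $\mathrm{poly}(m,n)$ are at most $2^{N^{1-\Omega(1)}}$. Since $\eta<\varepsilon$, we also have $n^{1+\kappa-\lambda-\varepsilon}\le N^{1-\Omega(1)}$. By Fact 2.1, this contradicts ETH. □

For $\kappa=0$, the coverage in case (a) tends to 1. The exponent $1+\kappa-\lambda$ in the running time is optimal. To see this, apply Lemma 3.1 with $\delta=1/2$ and $u=\lceil n^{1+\kappa-\lambda}\log^2n\rceil$. In case (a) it finds a rule with confidence 1 and coverage $2^{-o(n^\lambda)}$, which cannot exist in case (b).

THEOREM 4.8 (SQUARE-ROOT LAW): Fix $0\le\kappa<1$. Border mining at coverage $2^{-n^\kappa}$ can be done in polynomial time with loss $2^{O(n^{(1+\kappa)/2}\log n)}$. Under ETH, it cannot be done in polynomial time with loss $2^{n^\nu}$ for any constant $\nu<(1+\kappa)/2$.

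Proof: The first claim follows from Theorem 3.2 with $\delta=1/2$. For the second, choose $\lambda$ strictly between $\max\{\kappa,\nu\}$ and $(1+\kappa)/2$. In case (a) of Theorem 4.7, the miner would return a rule with confidence at least $1/2$ and coverage at least $2^{-n^\kappa-n^\nu}>2^{-n^\lambda}$. Case (b) has no such rule. □

### 4.4 Implications for Metrics, Rule Lists and Set Cover

Throughout this subsection we take $\kappa=0$. We first show that, for several metrics, optimizing that metric alone is as hard as approaching the whole border. Definitions appear in Appendix A.

COROLLARY 4.9: Consider data-sets in which at most half of the records are positive and some rule has confidence 1 and coverage at least $1/2$. Consider any one of the following objectives: chi-squared value, gini, gain with a fixed $0<\theta<1$, or support subject to a fixed positive minimum confidence. The optimum can be approximated in polynomial time within a factor $2^{O(\sqrt n\log n)}$. Under ETH, it cannot be approximated in polynomial time within $2^{n^{1/2-\varepsilon}}$ for any $\varepsilon>0$.

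Proof: Normalize the objectives as in Appendix A, so that they are at most 1. A rule of confidence 1 then has value at least half its coverage. Theorem 3.2 gives the upper bound.

For the lower bound, take $\lambda>1/2-\varepsilon$. At most half of the records of $D_\psi$ are positive, since a vector whose zeros are the $Q$ attributes of one cell occurs as a negative record. If $\psi$ is satisfiable, then $D_\psi$ meets the promise and the optimum is at least $1/4$.

If $\psi$ is unsatisfiable, we claim that every feasible rule has value at most $2^{-\ell}$. For gain and support, this follows from Lemma 4.6(2). For chi-squared value and gini, Appendix A bounds the value either by $\mathrm{cov}(r)\,\mathrm{conf}(r)$ or by the fraction of positives among the records that fail the antecedent. The first quantity is at most $2^{-\ell}$ by Lemma 4.6(2). For the second, take any condition of the antecedent (the empty antecedent has value 0). The opposite condition is a narrow antecedent, so at least $2^\ell P$ negative records satisfy it. The second quantity is therefore at most $2^{-\ell}$ too.

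An approximation within $2^{n^{1/2-\varepsilon}}$ would thus decide $\psi$ in time $2^{N^{1-\Omega(1)}}$. □

A second aim of [3] was to characterize the entire population of interest. Suppose that $\sqrt n$ rules of confidence 1 do so. We can remove duplicate records, leaving at most $2^n$ positive ones, and apply Theorem 3.2 repeatedly, each time deleting the positive records already characterized. This takes polynomial time and yields $2^{\tilde O(\sqrt n)}$ rules, as in [1].

We show that the exponent cannot be improved even with a more general output. A *rule list* is a sequence of conjunctions, ending with the empty one, each of which predicts a class. A record receives the prediction of the first conjunction it satisfies. Unordered rule sets and decision trees over binary attributes are special cases.

THEOREM 4.10: Assume ETH and fix $0<\lambda<1/2$. No polynomial-time algorithm can distinguish the following two cases:

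(a) at most $\sqrt n$ rules of confidence 1 characterize every positive record;

(b) no rule list of length at most $2^{n^\lambda}$ classifies every record correctly.

Proof: By Observation 4.4 and Lemma 4.5, it suffices to show that $D_\psi$ satisfies (b) when $\psi$ is unsatisfiable. We use a standard random restriction.

Take a list of at most $2^\ell$ conjunctions and delete the self-contradictory ones. Independently for each attribute, fix it to 0 with probability $z/(8k)$, fix it to 1 with probability $\beta/8$, and otherwise leave it free. By Markov's inequality, with probability at least $1/2$, at most $z/2$ attributes are fixed to 0 and fewer than $\beta k/2$ are fixed to 1.

Call a conjunction *wide* if it requires at least $\beta k/2$ ones or more than $z/2$ zeros. A wide conjunction is compatible with the fixed values with probability at most $e^{-\beta z/16}\le e^{-2\ell}$. Since $2^\ell e^{-2\ell}<1/2$, some restriction meets both size bounds and contradicts every wide conjunction in the list.

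Take the first conjunction compatible with this restriction. Together with the fixed values, it forms a narrow antecedent. By Lemma 4.6(1), this antecedent is satisfied by a positive and a negative record. Both fail all earlier conjunctions, so they receive the same prediction, and one of them is misclassified. □

Our last consequence concerns set cover with $k$ sets and a ground set of arbitrary size. A ratio of $O(\sqrt k)$ is easily achieved in time polynomial in the input size. If there are at most $2^{\sqrt k}$ elements, use the greedy algorithm. Otherwise, split the sets into at most $\lceil\sqrt k\rceil$ groups of size at most $\lceil\sqrt k\rceil$, and try every union of groups.

THEOREM 4.11: Under ETH, for every $0<\varepsilon<1/2$, no algorithm polynomial in the input size approximates set cover with $k$ sets within $k^{1/2-\varepsilon}$.

Proof: Take $\lambda=1/2-\varepsilon$. The elements are the negative vectors of $D_\psi$, and each attribute covers the vectors in which it is 0. If $\psi$ is satisfiable, the $K$ attributes of $A_0$ from Lemma 4.5 form a cover. Otherwise, by Lemma 4.6(1), no cover has fewer than $\beta k=\beta QK$ sets. Since $\beta Q=n^{\lambda+\eta+o(1)}>k^{1/2-\varepsilon}$, such an algorithm would decide $\psi$ in time $2^{N^{1-\Omega(1)}}$. □

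## 5. Conclusions

We have determined, under ETH and up to a factor $n^\varepsilon$ in the exponent, how much support a polynomial-time miner of conjunctive rules must give up in the worst case to keep its confidence. At coverage $2^{-n^\kappa}$, the logarithm of the loss is the geometric mean of $n^\kappa$ and $n$. The existence of a nearly perfect rule thus reduces the loss only to roughly $2^{\sqrt n}$. Any much stronger guarantee for miners such as that of [3] must use properties of the data other than the support of its best rules.

Our results have limits. The consequent in our hard data-sets is rare, as it must be in Theorem 4.7(b), since the empty rule has full coverage. With balanced classes, obtained by repeating positive records, we claim the lower bound only for miners that must keep a confidence of exactly 1. Likewise, Theorem 4.10 concerns exact fit, and does not settle the learning of DNF formulas with constant error. The optimal exponents for that problem and for entropy gain are not determined here.

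## Appendix A

Let $y$ positive and $x$ negative records satisfy an antecedent, and let $\bar y$ positive and $\bar x$ negative records fail it.

We normalize support by dividing by $P$. The gain is $y-\theta(x+y)$, which we divide by $(1-\theta)P$. Both normalized values are at most the coverage, with equality at confidence 1. Gain is positive only if the confidence exceeds $\theta$.

Pearson's chi-squared value equals $m\phi^2$, and the gini value equals $2p(1-p)\phi^2$, where $p=P/m$ and

$$\phi^2=\frac{(y\bar x-x\bar y)^2}{P(m-P)(x+y)(\bar x+\bar y)}=\Big(\frac yP-\frac{x}{m-P}\Big)\Big(\frac{y}{x+y}-\frac{\bar y}{\bar x+\bar y}\Big).$$

We set $\phi^2=0$ if a denominator vanishes, and use $\phi^2$ as the normalized value of both metrics.

The two factors have the same sign and absolute value at most 1. If they are positive, then $\phi^2\le\mathrm{cov}(r)\,\mathrm{conf}(r)$. If they are negative, then $\phi^2\le\bar y/(\bar x+\bar y)$. Finally, if the confidence is 1 and $P\le m/2$, then

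$$\phi^2=\mathrm{cov}(r)\cdot\frac{m-P}{\bar x+\bar y}\ge\frac{\mathrm{cov}(r)}2 .$$

## Appendix B

Here we prove Lemma 4.1. A thin box contains at most a fraction $2^{-s/2}\le Q^{-h}/2$ of $\Sigma^s$. The words that agree with a given word in at least $s/2$ positions form a fraction at most $2^sQ^{-s/2}\le2^{-s/2}$, since $Q\ge8$.

We choose the $Q^h$ codewords one at a time. Call a word *available* if it agrees with each earlier codeword in fewer than $s/2$ positions. At every step, at least half of all words are available. A uniformly random available word therefore lies in any given thin box with probability at most $Q^{-h}$.

Define

$$\Phi=\sum_{\text{thin boxes }X}2^{\,\text{number of chosen codewords in }X}.$$

Initially $\Phi\le2^{Qs}$. Adding a random available word multiplies $\Phi$ by at most $1+Q^{-h}$ in expectation. We add the available word that minimizes the new value of $\Phi$.

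Property (1) holds by construction. At the end $\Phi\le e\cdot2^{Qs}$, so no thin box contains more than $Qs+1$ codewords, which is property (2). Each of the $Q^h$ steps examines $Q^s$ words and at most $2^{Qs}$ boxes, so the total time is $2^{O(Qs)}$. □
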